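# Reducing the duality gap: partitions versus branch and bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask into how many cells the simplex of pool proportions must be divided to bring the Lagrangian duality gap of a pooling problem below a relative tolerance $\varepsilon$. The problems have one pool, $J$ products, and no bounds on supplies or pool size. The worst case is taken over all numbers of components and qualities. For fixed $J$, we show that $\Theta(\varepsilon^{-(J-1)})$ cells, which may overlap, are necessary and sufficient. For every $J\ge3$, branch and bound on the proportions needs polynomially more cells, even with arbitrary hyperplane, radial or Voronoi splits and a relaxation stronger than the pq-relaxation. Its exponent is $(1-o(1))J\ln J$ as $J\to\infty$.

*Key words:* Global optimization, duality gap, branch and bound, lower bounds, pooling problem, Sperner's lemma.

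## Introduction

In the $q$-formulation of Ben-Tal, Eiger and Gershovitz [1], a pooling problem with one pool and $J\ge2$ products reads

$$(\mathrm P_Q)\qquad \max_{q\in Q,\ y,z\ge0}\ \sum_{j=1}^J\Big[\Big(d_j-\sum_ic_iq_i\Big)y_j+\sum_i(d_j-c_i)z_{ij}\Big]$$

subject to

$$y_j+\sum_iz_{ij}\le D_j,\qquad \Big(\sum_iC_{ik}q_i-P_{jk}\Big)y_j+\sum_i(C_{ik}-P_{jk})z_{ij}\le0\qquad\forall j,k.\tag{1}$$

Here $Q$ is the simplex of proportions of those components that feed the pool, and $y_j$ is the flow from the pool to product $j$. The direct flow $z_{ij}$ is present only for specified pairs $i,j$. The data are costs $c_i$, prices $d_j$, demands $D_j$, quality levels $C_{ik}$ and specifications $P_{jk}$. As in Haverly's problem, supplies and pool size are unlimited. We assume that the optimal value $f^*$ is positive.

Restricting $q$ to a polytope $\Omega\subset Q$ and dualizing (1) gives an upper bound $L(\Omega)$. As in [1], a *partition* is a family of cells whose union is $Q$, so overlaps are allowed. Our cells are polytopes. A partition *has gap* $\varepsilon$ if the bound on every cell is at most $(1+\varepsilon)f^*$.

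It is proved in [1] that such partitions exist, and branch and bound is proposed for finding them. We study how many cells this principle needs, and how much is lost by generating them through branching.

A *split* replaces a cell $\Omega$ by the cells

$$\{q\in\Omega:\ \varphi_i(q)\ge\varphi_k(q)\ \ \forall k\},\qquad i=1,\dots,r,$$

where $\varphi_1,\dots,\varphi_r$ are any distinct affine functions and $r\ge2$ is unrestricted. This includes hyperplane cuts, grids, radial subdivisions of simplices and Voronoi diagrams. A *tree* is obtained from $Q$ by repeated splits, and its leaves form a partition.

Let $N_J(\varepsilon)$ be the least $K$ such that every problem with $J$ products has a partition with gap $\varepsilon$ and at most $K$ cells. Define $T_J(\varepsilon)$ in the same way for trees. In both cases the cells may be chosen with full knowledge of the problem.

In Sections 2 and 4 we prove that

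$$\Big(\frac{J}{16\varepsilon}\Big)^{J-1}\le N_J(\varepsilon)\le J!\,\Big(1+\frac{J-1}{\varepsilon}\Big)^{J-1}.\tag{2}$$

The dimension of $Q$ and the magnitude of the data do not appear. In Section 5 we show that trees cannot attain this order once $J\ge3$:

$$T_J(\varepsilon)\ge c_J\,\varepsilon^{-(J-1)-1/300}\qquad(\varepsilon<1/(2J)),\tag{3}$$

with $c_J>0$. The main result, completed in Section 6, is that for all sufficiently large $J$ and all $\varepsilon<1/(4\ln J)$,

$$\Big(\frac1{4\varepsilon\ln J}\Big)^{J(\ln J-10\ln\ln J)}\le T_J(\varepsilon)\le\Big(\frac J\varepsilon\Big)^{J\ln J}.\tag{4}$$

Thus the smallest tree is not bounded by any polynomial in the size of the smallest partition. The lower estimates remain true for a convex hull bound stronger than $L$, defined in Section 1. They come from one family of problems, built in Section 3, whose number of components grows as $\varepsilon$ decreases.

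Convergence of dual bounds under partitioning was extended to wider classes by Dür and Horst [5], and its order was studied by Kannan and Barton [7]. For the related method of finite adaptability, Rezaei, Wei and Han [10] obtain the rate $O(K^{-\alpha/p})$ with $K$ cells in dimension $p$, under an $\alpha$-Hölder condition. For pooling, Dey and Gupte [4] show that the pq-relaxation [12] is within a factor $J$ of $f^*$, and that no piecewise linear relaxation fixed in advance improves this factor. Our Theorem 3 shows that even $K$ arbitrary cells of $Q$, adapted to the problem, cannot guarantee a factor below $JK^{-1/J}$. Lower bounds for trees with general disjunctions are known in integer programming [3], and covers are separated from decision trees for Boolean functions in [6]. We know of no earlier separation of this kind for dual bounds.

## 1. Bounding the profit on a cell

For fixed $q$ the problem decomposes by products. Let $f_j(q)\ge0$ be the optimal profit from product $j$, so that $f^*=\max_Q\sum_jf_j$.

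**Lemma 1.** *The sets $\Gamma_j(s)=\{q\in Q:f_j(q)\ge s\}$ are compact and convex, and*

$$L(\Omega)=\sum_j\max_{q\in\Omega}f_j(q).$$

**Proof.** Compactness follows from the boundedness of the flows. With $x_j=y_jq$, the profit and constraints of product $j$ are linear in $(x_j,y_j,z_j)$. Take two solutions of profit at least $s$, with proportions $q$ and $q'$. If both have $y_j>0$, their convex combinations realize every proportion in $[q,q']$. If one has $y_j=0$, it is feasible for all proportions. This proves convexity.

The dual also decomposes by products. By [1, Theorem 3], its constraints need only be imposed at the vertices of $\Omega$. The dual of the resulting linear program maximizes the profit of product $j$ with $x_j$ in the cone generated by $\Omega$. Its value is $\max_\Omega f_j$. □

We define the *hull bound* $H(\Omega)$ as the maximum of the total profit, written linearly in $(x,y,z)$, subject to

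$$(q,x_j,y_j,z_j)\in\operatorname{conv}\{(q,y_jq,y_j,z_j):q\in\Omega,\ (y_j,z_j)\ge0\text{ satisfies (1)}\}\quad\forall j,\tag{5}$$

$$(q,(x_j,y_j)_j)\in\operatorname{conv}\{(q,(y_jq,y_j)_j):q\in\Omega,\ 0\le y_j\le D_j\ \forall j\}.\tag{6}$$

These conditions imply the pq-relaxation on $\Omega$ and the single-product inequalities of [9]. By Lemma 1, $H\le L$. We prove upper estimates for $L$ and lower estimates for $H$, so all results hold for any bound between the two.

## 2. Closing the gap with few cells

Write $\operatorname{supp}t=\{j:t_j>0\}$.

**Lemma 2.** *Let $t\in\mathbb R^J_+$ satisfy $\sum_jt_j>f^*$. Any cell $\Omega$ can be divided by successive hyperplane cuts into cells $\Omega_j$, at most one for each $j\in\operatorname{supp}t$, such that $f_j<t_j$ on $\Omega_j$.*

**Proof.** The sets $\Omega\cap\Gamma_j(t_j)$, $j\in\operatorname{supp}t$, have empty intersection. We use induction on their number. Pick $j$, let $A$ be the $j$th set, and let $A'$ be the intersection of $\Omega$ with the others. If $A=\emptyset$, take $\Omega_j=\Omega$. If $A'=\emptyset$, drop $j$.

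Otherwise a hyperplane separates $A$ strictly from $A'$. Let $\Omega_j$ be the side containing $A'$. The other side misses $A'$, so the induction hypothesis applies to it. □

**Theorem 1.** $N_J(\varepsilon)\le J!\,(1+(J-1)/\varepsilon)^{J-1}$ *for all $\varepsilon>0$.*

**Proof.** Let $N=\lfloor(J-1)/\varepsilon\rfloor+1$, and choose $F>f^*$ with $F(1+(J-1)/N)\le(1+\varepsilon)f^*$. Kuhn's triangulation [8] divides $\{t\ge0:\sum t_j=F\}$ into $N^{J-1}$ simplices. Two vertices of the same simplex differ by at most $F/N$ in each coordinate.

For each vertex $t$, Lemma 2 divides $Q$ into cells $Q^t_j$. For each simplex and each ordering $t^1,\dots,t^J$ of its vertices, form the cell $\bigcap_jQ_j^{t^j}$, if it is defined and nonempty. Its bound is at most

$$\sum_jt^j_j\le F+(J-1)F/N\le(1+\varepsilon)f^*.$$

These cells cover $Q$. Indeed, given $q$, label each vertex $t$ by some $j\in\operatorname{supp}t$ with $q\in Q^t_j$. By Sperner's lemma, some simplex carries all $J$ labels. □

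For trees we use a recursion modelled on Tuy's polyblock method [13].

**Theorem 2.** *Let $0<\varepsilon\le J-1$ and $\alpha_J=\ln J/\ln\frac J{J-1}\le J\ln J$. Then $T_J(\varepsilon)\le(J/\varepsilon)^{\alpha_J}$, and hyperplane cuts suffice.*

**Proof.** Let $k\ge1$ be least with $(J-1)(1-1/J)^k<\varepsilon$. Choose $F>f^*$ with $F+(J-1)(1-1/J)^kf^*\le(1+\varepsilon)f^*$.

Each cell carries a vector $m$ with $f_j\le m_j$ on the cell. Initially $m_j=f^*$. If the excess $e=\sum m_j-F$ is positive, choose $d$ with $\sum_j(m_j-d)^+=F$. Then $d\ge e/J$. Apply Lemma 2 with $t_j=(m_j-d)^+$. On $\Omega_j$ we may lower $m_j$ by $d$, which multiplies the excess by at most $1-1/J$.

After $k$ rounds the gap is at most $\varepsilon$, and there are at most $J^k$ leaves. Minimality of $k$ gives $(J/(J-1))^k\le J/\varepsilon$. □

**Example 1.** For $J=2$, the case of Haverly's problem, both theorems give $O(1/\varepsilon)$ cells. For $J=3$ they give the exponents $2$ and $2.709\ldots$

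## 3. Passing from cells to labels

Fix an integer $n\ge2$ and $\mu\in(0,1)$. Let $\Delta$ be the unit simplex of $\mathbb R^J$ and $\mathcal T=\Delta\cap\frac1n\mathbb Z^J$. Put

$$V_t=\Big\{(v_{tj})_{j\in\operatorname{supp}t}:\sum_jv_{tj}=0\Big\},\qquad V=\bigoplus_{t\in\mathcal T}V_t.$$

Choose a simplex in $V$, with vertices $b^i$, which has $0$ in its interior. The problem $\mathrm P(n,\mu)$ has the following data.

- Every product has price 1 and demand 1.
- For each $b^i$, one component of cost 1 feeds the pool only.
- Two further components go directly to every product. They have costs 0 and 1, and their flows are denoted by $\tau_j$ and $\zeta_j$.
- There is one quality for each pair $t\in\mathcal T$, $j\in\operatorname{supp}t$. Its level is $-b^i_{tj}$ in pool component $i$, $\mu^{2-t_j}$ in the free component, and $0$ in the last component. Its specification is $t_j\mu^{2-t_j}$ for product $j$, and is large enough to be redundant for the other products.

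Adding a constant to all levels and specifications makes them nonnegative without changing (1).

We identify $q$ with $v=\sum q_ib^i$, so that $Q\subset V$. The profit from product $j$ is $\tau_j$, and (1) becomes

$$\sigma_j:=y_j+\tau_j+\zeta_j\le1,\qquad \mu^{2-t_j}(\tau_j-t_j\sigma_j)\le y_jv_{tj}\quad(t\in\mathcal T,\ t_j>0).\tag{7}$$

For every $v$ and $t$, some $j\in\operatorname{supp}t$ has $v_{tj}\le0$, and hence $f_j(v)\le t_j$. If $\sum f_j(v)>1+J/n$, rounding down would give a $t\in\mathcal T$ with $t_j<f_j(v)$ throughout its support, a contradiction. Also, $y_j=0$, $\tau_j=1/n$, $\sigma_j=1$ is feasible. Therefore

$$0<f^*\le1+J/n.\tag{8}$$

**Lemma 3.** *Let $\mu_k\to0$ and let $\Omega^k$ be cells. Let $O\subset Q$ be an open convex set with $0$ in its closure, each point of which lies in $\Omega^k$ for all large $k$. Let $m_j\in\{1/n,\dots,1\}$, and suppose that for each $j$ there is $v^j\in O$ with*

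$$v^j_{tj}>0\quad\text{whenever}\quad0<t_j<m_j.\tag{9}$$

*Then the hull bounds in $\mathrm P(n,\mu_k)$ satisfy $\liminf H(\Omega^k)\ge\sum_jm_j$.*

**Proof.** The set $O$ is closed under multiplication by numbers in $(0,1]$. Fix $0<\eta<1/n$ and $w\in O$, and put $\bar v=\eta w$. After scaling the $v^j$ down, we have $\bar v=(1-\eta)v^j+\eta w^j$ with $w^j\in O$.

For small $\mu$, the flow

$$\sigma_j=1,\qquad\tau_j=m_j-\eta,\qquad y_j=\mu^{2-m_j+1/(2n)}$$

is feasible at $v^j$. Indeed, if $t_j<m_j$, the left side of the quality constraint in (7) is at most $y_j\mu^{1/(2n)}$, and (9) applies. If $t_j\ge m_j$, it is at most $-\eta y_j\mu^{-1/(2n)}$.

Combine this solution, with weight $1-\eta$, and the zero flow at $w^j$. For large $k$ we obtain a point satisfying (5), with common proportion $\bar v$ and pool flows $\bar y_j=(1-\eta)y_j\to0$.

To verify (6), give weight $\bar y_j$ to the proportion $v^j$ with unit flow to product $j$ alone. Give the remaining weight to the zero flow at

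$$\Big(\bar v-\sum\bar y_jv^j\Big)\Big/\Big(1-\sum\bar y_j\Big).$$

This point tends to $\bar v$, and $\Omega^k$ eventually contains a fixed simplex around $\bar v$. So (6) holds for large $k$. The profit is $(1-\eta)\sum(m_j-\eta)$, and $\eta$ is arbitrary. □

We now define the discrete counterparts of partitions and trees.

A *labelling* gives each $t\in\mathcal T$ a label in $\operatorname{supp}t$. A *certificate* is a tuple $(t^1,\dots,t^J)$ of points of $\mathcal T$. Its *value* is $\sum_jt^j_j$, and it *fits* a labelling if each $t^j$ has label $j$.

In a *label tree*, each node carries nonempty sets $S_t$, $t\in\mathcal T$, with $S_t=\operatorname{supp}t$ at the root. The two children of an inner node arise by dividing one $S_t$ into two nonempty parts. The *value* of a node is

$$\sum_j\min\{t_j:S_t=\{j\}\}.$$

The minima exist because $\mathcal T$ contains the unit vectors.

In the next two lemmas, $\varepsilon'>\varepsilon$ is given and $n$ satisfies $(1+\varepsilon)(1+J/n)\le1+\varepsilon'$. Gaps refer to $H$.

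**Lemma 4.** *Suppose that, for every $\mu$, $\mathrm P(n,\mu)$ has a partition with gap $\varepsilon$ and at most $K$ cells. Then there are at most $K$ certificates of value at most $1+\varepsilon'$ such that every labelling is fitted by one of them.*

**Proof.** Take $\mu_k\to0$. Along a subsequence the cells converge, in the Hausdorff metric, to compact convex sets covering $Q$. Those limits which are full-dimensional and contain $0$ cover a neighbourhood of $0$.

Let $\Omega$ be one of them. Each point of $O=\operatorname{int}\Omega$ lies in the approximating cells for large $k$. Take each $m_j\in\{1/n,\dots,1\}$ as large as possible subject to (9) having a solution in $O$. By Lemma 3 and (8), $\sum m_j\le1+\varepsilon'$.

Fix an ordering $t(1),t(2),\dots$ of $\mathcal T$. If $m_j=1$, let $t^j$ be the $j$th unit vector. Otherwise $O$ misses the nonempty open cone defined by $v_{tj}>0$ for $0<t_j\le m_j$. Separation and Farkas' lemma give weights $w_t\ge0$, not all zero, with

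$$\sum_{t:\ 0<t_j\le m_j}w_tv_{tj}\le0\qquad\forall v\in\Omega.\tag{10}$$

Let $t^j$ be the first $t$ with $w_t>0$. This assigns to $\Omega$ a certificate of value at most $\sum m_j$.

Given a labelling, choose $a_t\in V_t$ negative in the coordinate of the label and positive in the others, with $a_t=0$ if $V_t=\{0\}$. For small $\gamma>0$, the point $\sum_r\gamma^ra_{t(r)}$ lies in one of our sets $\Omega$. At this point each sum (10) has the sign of its first nonzero term. Hence each $t^j$ of that set has label $j$. □

**Lemma 5.** *Suppose that, for every $\mu$, $\mathrm P(n,\mu)$ has a tree with gap $\varepsilon$ and at most $K$ leaves. Then there is a label tree with at most $K$ leaves, all of value at most $1+\varepsilon'$.*

**Proof.** Take $\mu_k\to0$ such that all the trees have the same shape. We first construct a limit tree.

At a node, subtract $\varphi_1$ from all the functions, scale so that the largest norm is 1, and pass to a convergent subsequence. The limits are not all equal. Group the children with equal limits, insert a node for each group of two or more, and repeat within the groups.

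The resulting tree has the same leaves, and distinct affine functions at each node. For a leaf, let $O$ be the set of points of $\operatorname{int}Q$ at which every function on the path to the leaf is the strict maximum at its node. This set is open and convex. Each of its points lies in the cell of that leaf for large $k$.

For $V_t\ne\{0\}$ and $j\in\operatorname{supp}t$, choose $a_{tj}\in V_t$ negative in coordinate $j$ and positive in the others. Choose these vectors generically, so that linear parts of functions at a node which differ on $V_t$ also differ at $a_{tj}$.

We descend the limit tree, keeping sets $S_t$ and an initially empty list of points of $\mathcal T$. At a node, the *candidates* are at first the children whose functions are largest at $0$. While two or more candidates remain, do the following.

1. Take the first listed $t$ such that the linear parts of the candidates do not all agree on $V_t$. If there is none, append such a $t$ to the list.
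2. Group the candidates by their linear parts on $V_t$. For each $j\in S_t$, exactly one group is largest at $a_{tj}$.
3. Divide $S_t$ according to this group. In each part, continue with that group as the candidates.

Different parts lead to disjoint sets of leaves. Suppressing trivial divisions and performing the others in binary steps, we obtain a label tree with at most $K$ leaves.

At one of its leaves, extend the list to an ordering $t(1),t(2),\dots$ of all $t$ with $V_t\ne\{0\}$. Choose any labels $j_r\in S_{t(r)}$. Then

$$v(\gamma)=\sum_r\gamma^ra_{t(r),j_r}\in O\qquad\text{for all small }\gamma>0.$$

Indeed, a candidate eliminated at $t(r)$ agrees with the chosen child at $0$ and on all earlier spaces of the list, and is smaller at $a_{t(r),j_r}$. In particular, $0$ is in the closure of $O$.

For a given $j$, choose $j_r\ne j$ whenever possible. Then $v(\gamma)$ satisfies (9) with $m_j=\min\{t_j:S_t=\{j\}\}$. Lemma 3 and (8) complete the proof. □

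The lower estimates below are continuous in $\varepsilon$ and independent of $n$. Letting $\varepsilon'\downarrow\varepsilon$, it therefore suffices to prove them for certificates, or leaves of label trees, of value at most $1+\varepsilon$.

## 4. Counting the cells of a partition

**Theorem 3.** *For all $J\ge2$ and $\varepsilon>0$,*

$$N_J(\varepsilon)\ge\max\Big\{\Big(\frac J{1+\varepsilon}\Big)^J,\ \Big(\frac J{16\varepsilon}\Big)^{J-1}\Big\}.$$

**Proof.** We bound the probability that a certificate of value at most $1+\varepsilon$ fits a random labelling. We may assume that its points are distinct.

First give each $t$ the label $j$ with probability $t_j$, independently. The certificate fits with probability $\prod t^j_j\le((1+\varepsilon)/J)^J$. This proves the first estimate.

Next draw $u$ uniformly from $\Delta$ and put $r(t)=\sum_i(t_i-u_i)^+$. Given $u$, label the points independently with probabilities $(t_j-u_j)^+/r(t)$. Let $h=\varepsilon/J$ and $a_j=t^j_j-u_j$. A fit requires all $a_j>0$. Since $a_j\le r(t^j)$ and $\sum a_j\le Jh$, the conditional probability of a fit is then

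$$\prod_j\frac{a_j}{r(t^j)}\le\prod_j\frac{a_j+h}{r(t^j)+h}\le\frac{(2h)^J}{J}\sum_j(r(t^j)+h)^{-J}.$$

If $r(t)\le s$, then $t-u\in s(\Delta-\Delta)$. The volume of $\Delta-\Delta$ is $\binom{2J-2}{J-1}\le4^{J-1}$ times that of $\Delta$ [11]. Hence

$$\mathbb E\,(r(t)+h)^{-J}\le\int_0^\infty\frac{J(4s)^{J-1}}{(s+h)^{J+1}}\,ds=\frac{4^{J-1}}h.$$

The probability of a fit is thus at most $2(8h)^{J-1}\le(16\varepsilon/J)^{J-1}$. □

## 5. Separating trees from partitions

Each leaf of a label tree will be given a region of $\Delta$ of relative volume at most $\varepsilon^{J-1}$. We show that these regions must overlap heavily. The tool is a set function on a self-similar planar configuration.

Let $Z=\{z\in\mathbb Z^3:\sum z_i=0,\ |z_i|\le3\}$, a hexagon of 37 points. Put $Z_0=\{0\}$ and $Z_N=7^{N-1}Z+Z_{N-1}$. All coordinates in $Z_N$ are less than $7^N/2$ in absolute value. For $R\subset Z_N$ and $z\in Z$, write

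$$\bar z=7^{N-1}z,\qquad R_z=\{x\in Z_{N-1}:\bar z+x\in R\},\qquad R_*=\bigcap_{z\in Z}R_z.$$

Define $\Phi(R)=|R|$ for $N=0$, and recursively

$$\Phi(R)=\sum_{z\in Z}\Phi(R_z)+\tfrac14\Phi(R_*).$$

Then $\Phi$ is monotone, $\Phi(\emptyset)=0$, singletons have value 1, and $\Phi(Z_N)=(149/4)^N$.

**Lemma 6.** *Let $E=\{x:x_i\le\beta_i\}$, and let $U$ be a union of half-planes $\{x:x_a\le\beta_a\}$ with $a\ne i$. If $R\subset Z_N\cap(E\cup U)$, then*

$$\Phi(R)\le\Phi(R\cap E)+\Phi(R\cap U).$$

**Proof.** We use induction on $N$, the case $N=0$ being clear. Put $R'=R\cap E$ and $R''=R\cap U$. By induction, $g_z=\Phi(R'_z)+\Phi(R''_z)-\Phi(R_z)\ge0$. It suffices to find $w\in Z$ with

$$\Phi(R_*)\le\Phi(R'_*)+\Phi(R''_*)+4g_w.\tag{11}$$

Call $\{z\in Z:z_i=k\}$ row $k$. If $\bar z+R_*\subset E$ for all $z$, then $R'_*=R_*$ and (11) holds. Otherwise let $k$ be the lowest row in which this inclusion fails. Choose $x\in R_*$ with $\bar z+x\notin E$ for the points $z$ of that row.

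Take the point $z$ of row $k$ whose other coordinates are $\lfloor-k/2\rfloor$ and $\lceil-k/2\rceil$. Then $\bar z+x$ lies in one of the half-planes of $U$, say the one with index $a$. The least $a$th coordinate in row $l$ is $\max(-3,-l-3)$. So row $\max(k-1,-3)$ contains a point $w$ with $w_a<z_a$.

Coordinates in $Z_{N-1}$ differ by less than $7^{N-1}$. Hence $\bar w+Z_{N-1}\subset U$, and $g_w=\Phi(R'_w)$.

If $k>-3$, then $R_*\subset R'_w$ by the minimality of $k$, and (11) follows.

If $k=-3$, then $\bar z+Z_{N-1}$ misses $E$ for every $z$ in a higher row, so $\bar z+R_*\subset U$ for those $z$. Thus $R''_*$ is obtained from $R_*$ by intersecting successively with the four sets $U-\bar z$ of row $-3$. By the induction hypothesis, each intersection lowers $\Phi$ by at most

$$\Phi(R_*\cap(E-\bar z))=\Phi(R_*\cap(E-\bar w))\le g_w.$$

This proves (11). □

**Theorem 4.** *For $J\ge3$ and $0<\varepsilon<1/(2J)$,*

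$$T_J(\varepsilon)\ge(2\varepsilon)^{-(J-1)}(14J\varepsilon)^{-1/300}.$$

**Proof.** Consider a label tree with $K$ leaves of value at most $1+\varepsilon$. Give each node the region

$$\{u\in\Delta:\text{ for every }t\text{ there is }j\in S_t\text{ with }u_j\le t_j\}.$$

The region of the root is $\Delta$. The region of a leaf lies in a set $\{u\le m\}$ with $\sum m_j\le1+\varepsilon$. It therefore has relative volume at most $\varepsilon^{J-1}$, and each coordinate varies on it by at most $\varepsilon$.

Let $N=\lfloor\log_7(1/(2J\varepsilon))\rfloor$. Fix $u\in\Delta$ with all $u_j\ge1/(2J)$. The points $u+2\varepsilon(x,0,\dots,0)$, $x\in Z_N$, lie in $\Delta$. For each node, let $R$ be the set of those $x$ whose point is in its region.

The number $\Phi(R)$ at a node is at most the sum of the numbers at its children. This is trivial if one child retains all of $R$. Otherwise the two parts of $S_t$ determine nonempty unions of half-planes with disjoint index sets in $\{1,2,3\}$, and Lemma 6 applies.

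A leaf has $|R|\le1$. So there are at least $(149/4)^N$ incidences between our $37^N$ points and the regions of the leaves. The admissible $u$ have relative volume $2^{1-J}$. Integrating over them gives

$$37^NK\varepsilon^{J-1}\ge2^{1-J}(149/4)^N.$$

Finally, $(149/148)^{300}>7$ and $7^N\ge1/(14J\varepsilon)$. □

## 6. Finding the exponent of branch and bound

We descend a label tree in rounds, while maintaining a shrinking box $[\ell,m]$ whose upper corner bounds the value of the current node from below. Leaves are counted by weighting the branches, as in the asymmetric Prover–Delayer games of [2]. The difficulty is that a tree can remove a few labels from very many points and profit from this much later. Condition (A3) below controls such removals.

Throughout this section $J$ is sufficiently large. Set

$$\lambda=\ln J,\qquad\delta=1/\lambda,\qquad\theta=e^{-\lambda^5},\qquad\Lambda=\lambda-\ln(4\lambda^9),\qquad A=(1-3\delta)\delta J\Lambda\le J,$$

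$$W_r=(1-\delta)^r/J,\qquad h_r=W_r/(3\lambda).$$

Note that $W_r-W_{r+1}=3h_r$.

A *state at stage $r$* consists of a node, with its sets $S_t$, and vectors $\ell,m\in\mathbb R^J$. We use the following terms.

- Coordinate $j$ is *narrow* if $m_j-\ell_j<W_r$, and *wide* otherwise.
- A point $t$ is *settled* if $t_j\ge m_j$ for some $j\in S_t$, and *open* otherwise.
- $k(t,j)$ is the least integer $k\ge1$ with $t_j-\ell_j\ge W_{r+k}$. If $t_j\le\ell_j$, then $k(t,j)=\infty$ and $\theta^{k(t,j)}=0$.

The state is *regular* if:

(A1) $\sum_jm_j=1+Jh_r$, and $0<m_j-\ell_j\le W_r$ for all $j$.

(A2) At most $2J/\lambda^3$ coordinates are narrow.

(A3) $\displaystyle\sum_{t\text{ open}}\ \sum_{j\notin S_t}\theta^{k(t,j)}<\theta$.

The root, with $\ell_j=h_0$ and $m_j=h_0+1/J$, is regular at stage 0. For an open $t$, define the set of *good* labels by

$$G_t=\{j\text{ wide}:t_j\ge m_j-(1+\delta)h_r\}.$$

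**Lemma 7.** *In a regular state, every open $t$ has $G_t\subset S_t$ and $|G_t|\ge\delta J/2$. The value of the node is at least $1+Jh_r$.*

**Proof.** By (A3), $j\notin S_t$ implies $t_j-\ell_j<W_{r+1}$. A good label has $t_j-\ell_j\ge W_r-2h_r>W_{r+1}$, so it belongs to $S_t$.

Consider $\sum_j(m_j-t_j)=Jh_r$. Terms with $j\in G_t$ are positive. Other wide terms exceed $(1+\delta)h_r$. Narrow terms exceed $-W_r=-3\lambda h_r$, whether or not $j\in S_t$. Thus

$$J\ge(1+\delta)(J-2J/\lambda^3-|G_t|)-6J/\lambda^2,$$

which gives $|G_t|\ge\delta J/2$.

In particular, a point with $S_t=\{j\}$ is settled and has $t_j\ge m_j$. The last assertion follows from (A1). □

From a regular state at stage $r$, *round $r$* proceeds as follows. The terms open, wide and good, and the numbers $k(t,j)$, refer to the start of the round. The round is *idle* if more than $J/\lambda^3$ coordinates are narrow, and *active* otherwise.

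*Step 1 (Descend).* For an open $t$, put $\omega_t(j)=1$ on $G_t$ and $\omega_t(j)=\theta^{k(t,j)}$ on $S_t\setminus G_t$. Then $\delta J/2\le\omega_t(S_t)\le J$. For a settled $t$, put weight 1 on one label $j\in S_t$ with $t_j\ge m_j$, and weight 0 on the rest. For a descendant node with sets $S'_t$, let

$$p_t=\omega_t(S'_t)/\omega_t(S_t),\qquad P=\prod_tp_t.$$

The values of $P$ at two children add up to its value at their parent. So we can always pass to a child with $P>0$ without increasing the ratio of the number of leaves below the node to $P$.

In an active round, descend in this way until $P\le e^{-A}$ or a leaf is reached. In an idle round, do not move. From now on $S'_t$ and $p_t$ refer to the node reached, and $P_r$ denotes its value of $P$.

*Step 2 (Classify).* An open $t$ is *rich* if $|S'_t\cap G_t|\ge\lambda^8$, *bare* if $S'_t\cap G_t=\emptyset$, and *poor* otherwise. For a bare $t$, let $j_t\in S'_t$ minimize $k(t,j)$. The minimum $k_t$ is finite because $p_t>0$. Let $X=\{j_t:t\text{ bare}\}$.

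*Step 3 (Select).* Give each rich $t$ the mass $\psi_t=\sum_{j\notin S'_t}\theta^{k(t,j)}$. By averaging, some coordinate belongs to $S'_t\cap G_t$ for points carrying at least a fraction $\lambda^8/J$ of the total mass. Select this coordinate and discard those points. Do this $\lceil3J/\lambda^3\rceil$ times, or until no mass remains. Also select one element of $S'_t\cap G_t$ for each poor $t$.

*Step 4 (Shrink).* Lower $m_j$ by $(1+\delta)h_r$ for each coordinate that was selected. For each bare $t$, replace $m_{j_t}$ by $\min(m_{j_t},t_{j_t})$. Then lower all wide coordinates outside $X$ equally, until the sum is $1+Jh_{r+1}$. Call the result $m'$, and put $\ell'_j=\max(\ell_j,m'_j-W_{r+1})$.

**Lemma 8.** *Step 4 can be carried out, and it gives a regular state at stage $r+1$. A wide coordinate outside $X$ remains wide. Moreover,*

$$\sum_{t\text{ bare}}k_t\le2\lambda^{-5}\ln(1/P_r).\tag{12}$$

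**Proof.** A poor point has

$$p_t\le\frac{\lambda^8+J\theta}{\delta J/2}\le e^{-\Lambda}.$$

A bare point has $p_t\le2\lambda\theta^{k_t}\le\theta^{k_t/2}$, which proves (12).

The last move of Step 1, if any, changes only one factor $p_t$. The product of the others exceeds $e^{-A}$. Consequently

$$\#\text{poor}\le(1-3\delta)\delta J+1,\qquad\#\text{bare}\le2J/\lambda^5+1,\qquad\sum_t(1-p_t)\le J+1.\tag{13}$$

Each bare point lowers a coordinate by less than $W_r=3\lambda h_r$. In units of $h_r$, the first two operations of Step 4 therefore lower $\sum m_j$ by at most

$$(1+\delta)\big((1-3\delta)\delta J+3J/\lambda^3+2\big)+3\lambda(2J/\lambda^5+1)=\delta J-2\delta^2J+O(\delta^3J).$$

This is less than the required decrease $\delta J$. The remainder is shared among at least $J/2$ coordinates, each of which loses at most $2\delta h_r$.

A wide coordinate outside $X$ thus loses at most $3h_r$ in all, and remains wide. A narrow coordinate outside $X$ has $m'_j=m_j$. If $j\in X$, then $m'_j=t_j$ for some bare $t$ with $j_t=j$, because $j$ is not good for such a $t$. For this $t$,

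$$m'_j-\ell_j\ge W_{r+k_t}>0.\tag{14}$$

This proves (A1). Condition (A2) holds because $|X|\le J/\lambda^3$ in an active round and $X=\emptyset$ in an idle round.

It remains to prove (A3). Settled points remain settled, since $P_r>0$ and $m'\le m$. Step 4 settles all bare, poor and discarded points. By (A3) and (13), the initial mass in Step 3 is at most

$$\theta+\sum_{t\text{ open}}\omega_t(S_t\setminus S'_t)\le\theta+J(J+1)\le2J^2.$$

The mass remaining after Step 3 is at most $2J^2e^{-3\lambda^5}<\theta^2$. Since $\ell'\ge\ell$, passing to stage $r+1$ lowers each $k(t,j)$ by at most 1. The new sum in (A3) is therefore less than $\theta$. □

**Theorem 5.** *There is $J_0$ such that, for all $J\ge J_0$ and $0<\varepsilon<1/(4\ln J)$,*

$$T_J(\varepsilon)\ge(4\varepsilon\ln J)^{-J(\ln J-10\ln\ln J)}.$$

**Proof.** Consider a label tree with $K$ leaves of value at most $1+\varepsilon$. Let $R$ be the largest integer with $Jh_R>\varepsilon$. Then $(1-\delta)^R\le4\lambda\varepsilon$, so

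$$R\ge(\lambda-1)\ln\frac1{4\lambda\varepsilon}.\tag{15}$$

Perform rounds $0,\dots,R-1$. By Lemmas 7 and 8, no round reaches a leaf. So every active round has $P_r\le e^{-A}$. Step 1 also gives

$$\sum_r\ln(1/P_r)\le\ln K.$$

Hence there are at most $(\ln K)/A$ active rounds.

To count the idle rounds, suppose that $j$ is narrow at stage $r$. Let $s<r$ be the last round in which $j\in X$, and let $t$ be the bare point in (14) for that round. The coordinate has been narrow since then, with unchanged width. Thus $W_{s+k_t}<W_r$, that is, $r<s+k_t$.

Each bare point of each round therefore accounts for fewer than $k_t$ such pairs $(j,r)$. By (12), there are at most $2\lambda^{-5}\ln K$ pairs. An idle round needs more than $J/\lambda^3$ of them. So there are at most $2\delta^2(\ln K)/J$ idle rounds.

Since $A\le J$, we obtain $R\le(1+2\delta^2)(\ln K)/A$. With (15), this gives

$$\ln K\ge\frac{(1-3\delta)(1-\delta)}{1+2\delta^2}\,J\Lambda\ln\frac1{4\lambda\varepsilon}\ge J(\Lambda-5)\ln\frac1{4\lambda\varepsilon}.$$

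Finally, $\Lambda-5\ge\lambda-10\ln\lambda$ for large $J$. □

Theorems 2 and 5 prove (4). Combining Theorems 1 and 5, with $J$ large and fixed and $\varepsilon\to0$, gives the following.

**Corollary.** *For every $c$ there are arbitrarily large $K$, one-pool problems and tolerances $\varepsilon$ with this property: some partition with at most $K$ cells has Lagrangian gap $\varepsilon$, but every tree with gap $\varepsilon$ has more than $K^c$ leaves, even for the hull bound.*

**Remark.** The lower estimates concern branching on $q$ only. The parameter $\mu$ is obtained by compactness, so we claim no bound in terms of encoding length. The constant $J_0$ given by the proof is very large, and the exact tree exponent for a fixed $J\ge3$ remains open. We also do not know whether the order in (2) can be attained by convex cells with disjoint interiors. By Theorem 4, for $J\ge3$ it cannot be attained by nested splits.

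## References

[1] A. Ben-Tal, G. Eiger and V. Gershovitz, "Global minimization by reducing the duality gap," *Mathematical Programming* 63 (1994) 193–212.

[2] O. Beyersdorff, N. Galesi and M. Lauria, "A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games," *Information Processing Letters* 110 (2010) 1074–1077.

[3] S.S. Dey, Y. Dubey and M. Molinaro, "Lower bounds on the size of general branch-and-bound trees," arXiv:2103.09807 (2021).

[4] S.S. Dey and A. Gupte, "Analysis of MILP techniques for the pooling problem," *Operations Research* 63 (2015) 412–427.

[5] M. Dür and R. Horst, "Lagrange duality and partitioning techniques in nonconvex global optimization," *Journal of Optimization Theory and Applications* 95 (1997) 347–369.

[6] S. Jukna, A. Razborov, P. Savický and I. Wegener, "On P versus NP ∩ co-NP for decision trees and read-once branching programs," *Computational Complexity* 8 (1999) 357–370.

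[7] R. Kannan and P.I. Barton, "Convergence-order analysis of branch-and-bound algorithms for constrained problems," *Journal of Global Optimization* 71 (2018) 753–813.

[8] H.W. Kuhn, "Simplicial approximation of fixed points," *Proceedings of the National Academy of Sciences* 61 (1968) 1238–1242.

[9] J. Luedtke, C. D'Ambrosio, J. Linderoth and J. Schweiger, "Strong convex nonlinear relaxations of the pooling problem," arXiv:1803.02955 (2018).

[10] Z. Rezaei, N. Wei and E. Han, "Scalable finite adaptability via polyhedral partition and learning," arXiv:2606.06927 (2026).

[11] C.A. Rogers and G.C. Shephard, "The difference body of a convex body," *Archiv der Mathematik* 8 (1957) 220–233.

[12] M. Tawarmalani and N.V. Sahinidis, *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming* (Kluwer, Dordrecht, 2002).

[13] H. Tuy, "Monotonic optimization: Problems and solution approaches," *SIAM Journal on Optimization* 11 (2000) 464–494.
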